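\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\dx}{\,\mathrm dx}
\numberwithin{equation}{section}

\title{A short proof of stationarity for weak limit points of the proximal gradient method with nonconvex control cost}
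\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
Natemeyer and Wachsmuth showed that weak limit points of the proximal gradient method satisfy a pointwise inclusion when the control cost is nonconvex and promotes sparsity.
We give an elementary proof of their theorem, which works with cluster points of real sequences and Fatou's lemma, and needs no set-valued analysis.
The proof also sharpens the inclusion: the generalized convexification in the original statement is replaced by the ordinary convex hull.

\paragraph{Keywords.} Proximal gradient method, nonconvex control cost, weak limit points, $L$-stationarity

\section{Introduction}

Let a measurable set $\Omega\subset\R^d$ with $|\Omega|<\infty$ be given. This note is concerned with the control problem
\begin{equation}\label{P}\tag{P}
\min_{u\in L^2(\Omega)} f(u)+j(u),\qquad j(u):=\int_\Omega g(u(x))\dx,
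\end{equation}
where $f$ is smooth, while $g:\R\to\R\cup\{+\infty\}$ need be neither convex nor continuous.
The model cases are $g(u)=|u|^p$ with $0<p<1$, and $g(u)=|u|_0$, which equals $1$ for $u\ne0$ and vanishes at $u=0$.
With a parameter $L>0$, the proximal gradient method for \eqref{P} reads
\[
u_{k+1}\in\prox_{L^{-1}j}\Big(u_k-\frac1L\nabla f(u_k)\Big).
\]
Fixed points of this iteration are called $L$-stationary.

In finite dimensions, one can pass to the limit in the inequality that expresses the optimality of $u_{k+1}$. This shows that limit points are $L$-stationary, see \cite{BeckEldar} for the case of sparsity constraints.
If the proximal map jumps away from zero, then in addition the signs of the iterates become constant after finitely many steps, see, e.g., \cite[Lemma 4]{ZengLinXu}.
In $L^2(\Omega)$, bounded sequences have only weak limit points in general, and $j$ is not weakly lower semicontinuous.
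In this setting, the method was studied for the $L^0$-cost in \cite{Wachsmuth}, and for general sparsity promoting costs by Natemeyer and Wachsmuth \cite{NW}.
For later work on non-monotone and trust-region methods, we refer to \cite{KanzowWachsmuth,AntilLentz}.

The main result of \cite{NW} is the following. Write $L$-stationarity as $u(x)\in\G(-\nabla f(u)(x))$, and split the set-valued map $\G$ into branches $\G^-,\G^0,\G^+$ according to the sign of its values.
If the gradients converge almost everywhere to $\nabla f(u^*)$ along a subsequence with weak limit $u^*$, then by \cite[Theorem 4.18]{NW}
\begin{equation}\label{eq:NW}
u^*(x)\in\big(\G^0\cup\conv^\infty\G^+\cup\conv^\infty\G^-\big)\big(-\nabla f(u^*)(x)\big)\quad\text{f.a.a. }x\in\Omega.
\end{equation}
The operator $\conv^\infty$ is a convexification designed for maps that are not locally bounded.
The proof in \cite{NW}, which is the only one we know of, passes to the limit in function space.
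It extends the convergence theorem for inclusions \cite[Theorem 7.2.1]{AubinFrankowska} to unbounded maps, and shows that the characteristic functions of the sets $\{u_k>0\}$ and $\{u_k<0\}$ converge.
The extended theorem is then applied to three modified sequences, one for each branch, and the results are glued together.

We will instead fix $x$ and apply the finite-dimensional argument to the real sequence $(u_k(x))$.
Its cluster points along the given subsequence satisfy the $L$-stationarity inclusion, and they all have the same sign.
By Fatou's lemma, $u^*(x)$ lies between two of them.
This proves \eqref{eq:NW} with the convex hull in place of $\conv^\infty$, see Theorem \ref{thm:main}.
The proof is self-contained. It uses no convergence theorem for inclusions, no form of Mazur's lemma, no measurable selections, and no sequences of characteristic functions.
The further results of \cite{NW} on $L$-stationarity and on pointwise and strong convergence follow from the same argument, see Section \ref{sec:further}.

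Several ingredients are taken from earlier work.
The map $\G$, its splitting, and the statements of Lemmas \ref{lem:gap} and \ref{lem:iterates} are from \cite{NW}, which builds on \cite{Wachsmuth}.
Lemma \ref{lem:cluster} is the scalar case of a known fact related to Fatou's lemma in several dimensions, see \cite{Artstein,Balder}, and adding a small coercive term is a familiar device in that field.
Our contribution is the observation that this fact reduces the theorem to the finite-dimensional argument.

\paragraph{Notation.}
For a function $\phi$ on a Hilbert space, we set $\prox_\phi(q):=\argmin_v\big(\frac12\|v-q\|^2+\phi(v)\big)$ and $\dom\phi:=\{\phi<+\infty\}$.
A \emph{cluster point} of a real sequence always means a finite limit of a subsequence.
For elements of $L^2(\Omega)$, we fix real-valued representatives.
Numbers of statements in \cite{NW} refer to the arXiv version of July 2020.

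\section{Preliminaries}

The following conditions are in force in all that follows.

\begin{assumption}\label{ass:A}
The function $f:L^2(\Omega)\to\R$ is bounded from below and has a Fr\'echet gradient $\nabla f:L^2(\Omega)\to L^2(\Omega)$ with Lipschitz constant $L_f$.
The function $g:\R\to[0,+\infty]$ is lower semicontinuous, and $g(0)=0$.
\end{assumption}

Weak convergence will enter the proof of the main theorem only through the next result.

\begin{lemma}\label{lem:cluster}
Let $v_n\rightharpoonup v$ in $L^2(\Omega)$. Then for almost all $x\in\Omega$ the sequence $(v_n(x))$ has cluster points $a,b\in\R$ with $a\le v(x)\le b$.
\end{lemma}
\begin{proof}
We may assume $v=0$. Since $v_n$ can be replaced by $-v_n$, it suffices to find $b$.
The points $x$ at which there is no cluster point in $[0,\infty)$ form the measurable set
\[
E:=\bigcap_{m\in\N}\Big\{x\in\Omega:\ \liminf_{n\to\infty}\dist\big(v_n(x),[0,m]\big)>0\Big\}.
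\]
Let $\epsilon>0$. For $x\in E$ and large $n$, we have $v_n(x)\notin[0,2/\epsilon]$, and therefore $|v_n(x)|\le\epsilon v_n(x)^2-v_n(x)$.
The function $t\mapsto\epsilon t^2-t$ is bounded from below and $|\Omega|<\infty$, so Fatou's lemma applies. Using $\int_Ev_n\dx\to0$, we get
\[
\int_E\liminf_{n\to\infty}|v_n|\dx
\le\liminf_{n\to\infty}\int_E(\epsilon v_n^2-v_n)\dx
\le\epsilon\sup_n\|v_n\|_{L^2(\Omega)}^2.
\]
The supremum is finite and $\epsilon$ is arbitrary, so the integral on the left vanishes. Its integrand is positive on $E$, hence $|E|=0$.
\end{proof}

\section{The sparsity promoting property}

Given $L>0$, we will use the following property of the scalar proximal map: there is $\sigma>0$ such that
\begin{equation}\label{S}\tag{S}
\prox_{L^{-1}g}(q)\subset(-\infty,-\sigma]\cup\{0\}\cup[\sigma,\infty)\qquad\forall q\in\R.
\end{equation}
Let us verify it for the class of functions treated in \cite{NW}. This class is given by the conditions on $g$ in Assumption \ref{ass:A} together with the next ones, where (a) combines the cases (B3.a) and (B3.b) of \cite{NW}.

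\begin{assumption}\label{ass:B}
The function $g$ is even, $g(w)<+\infty$ for some $w>0$, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $g$ is twice differentiable on some interval $(0,\epsilon)$, and $\kappa:=-\limsup_{u\searrow0}g''(u)\in(0,+\infty]$,
\item $\liminf_{u\searrow0}g(u)>0$.
\end{enumerate}
We set $s_0:=0$ if (b) holds, and $s_0:=1/\kappa$ otherwise, where $1/\infty=0$.
\end{assumption}

The number $s_0$ is the threshold obtained in \cite[Theorem 3.6]{NW}. In case (a), the argument below is the one given there.

\begin{lemma}\label{lem:gap}
Let Assumption \ref{ass:B} be satisfied, and let $\frac1L>s_0$. Then \eqref{S} holds.
\end{lemma}
\begin{proof}
Set $s:=1/L$ and $h(v):=\frac12v^2-qv+sg(v)$. As $g$ is even, it suffices to bound positive minimizers $u$ of $h$ away from zero, uniformly in $q$.

In case (b), let $0<u<w$. Then $h(u)\le(1-\frac uw)h(0)+\frac uwh(w)$ by minimality. The terms containing $q$ cancel, and we obtain
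\[
sg(u)\le\frac uw\Big(\frac12w^2+sg(w)\Big).
\]
By (b), this fails for all sufficiently small $u$.

Otherwise, (a) holds with $s\kappa>1$. Then $h''=1+sg''<0$ on an interval $(0,\sigma)$ that does not depend on $q$, and this interval contains no minimizer.
\end{proof}

\section{Analysis of the proximal gradient method}

We now turn to the iteration itself.

\begin{algorithm}[Proximal gradient method]\label{alg}
Let $L>L_f$ and $u_0\in L^2(\Omega)$ be given. For $k=0,1,\dots$, take as $u_{k+1}$ any global solution of
\begin{equation}\label{eq:sub}
\min_{u\in L^2(\Omega)}\ f(u_k)+(\nabla f(u_k),u-u_k)_{L^2(\Omega)}+\frac L2\|u-u_k\|_{L^2(\Omega)}^2+j(u).
\end{equation}
\end{algorithm}

From now on, $(u_k)$ is a sequence generated by Algorithm \ref{alg}.
Up to a constant, the objective in \eqref{eq:sub} equals $\int_\Omega H_k(x,u(x))\dx$, where
\[
H_k(x,v):=\nabla f(u_k)(x)\,v+\frac L2(v-u_k(x))^2+g(v).
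\]
We need two standard properties of the iterates, cf.\ \cite[Lemma 4.2, Corollary 4.6]{NW}.

\begin{lemma}\label{lem:iterates}
There is a set $\Omega_0\subset\Omega$ of full measure such that for all $x\in\Omega_0$
\begin{gather}
H_k(x,u_{k+1}(x))\le H_k(x,v)\qquad\forall v\in\R,\ k\ge0,\label{eq:min}\\
u_{k+1}(x)-u_k(x)\to0.\label{eq:steps}
\end{gather}
\end{lemma}
\begin{proof}
Comparison with $u=0$ in \eqref{eq:sub} shows $j(u_{k+1})<\infty$.
For fixed $k$ and $v\in\dom g$, the inequality in \eqref{eq:min} holds almost everywhere. Otherwise, setting $u_{k+1}$ equal to $v$ where it fails would lower the objective in \eqref{eq:sub}.
Let $(v,g(v))$ run through a countable dense subset of $\{(v,g(v)):v\in\dom g\}$. After discarding countably many null sets, \eqref{eq:min} follows by density for all $v\in\dom g$. For other $v$ it is trivial.

Now let $k\ge1$ and $d_k:=u_{k+1}-u_k$. The Lipschitz continuity of $\nabla f$ and comparison with $u=u_k$ in \eqref{eq:sub} give
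\begin{align*}
f(u_{k+1})&\le f(u_k)+(\nabla f(u_k),d_k)_{L^2(\Omega)}+\tfrac{L_f}2\|d_k\|_{L^2(\Omega)}^2,\\
j(u_{k+1})&\le j(u_k)-(\nabla f(u_k),d_k)_{L^2(\Omega)}-\tfrac L2\|d_k\|_{L^2(\Omega)}^2.
\end{align*}
We add these inequalities and sum over $k$. By monotone convergence,
\[
\frac{L-L_f}2\int_\Omega\sum_{k=1}^\infty d_k(x)^2\dx\le f(u_1)+j(u_1)-\inf f<\infty.
\]
Thus the series converges almost everywhere, which implies \eqref{eq:steps}.
\end{proof}

Completing the square, we can write \eqref{eq:min} as
\begin{equation}\label{eq:prox}
u_{k+1}(x)\in\prox_{L^{-1}g}\Big(u_k(x)-\frac1L\nabla f(u_k)(x)\Big).
\end{equation}

\subsection{Stationarity of weak limit points}

Let us recall the objects from \cite{NW} that appear in \eqref{eq:NW}.

\begin{definition}
For $z\in\R$, let $\G(z)$ be the set of all $u\in\R$ with
\begin{equation}\label{eq:G}
g(u)-zu\le g(v)-zv+\frac L2(v-u)^2\qquad\forall v\in\R,
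\end{equation}
or equivalently, $u\in\prox_{L^{-1}g}(u+z/L)$.
The intersections of $\G(z)$ with $(-\infty,0)$, $\{0\}$, and $(0,\infty)$ are denoted by $\G^-(z)$, $\G^0(z)$, and $\G^+(z)$.
For $F:\R\rightrightarrows\R$, the set $(\conv^\infty F)(z)$ consists of the cluster points of all sequences $(t_m)$ with $t_m\in\conv F\big((z-\frac1m,z+\frac1m)\big)$.
\end{definition}

Taking constant sequences, we see that $\conv F(z)\subset(\conv^\infty F)(z)$.
If $u\in L^2(\Omega)$ satisfies $u(x)\in\G(-\nabla f(u)(x))$ almost everywhere, then integration of \eqref{eq:G} shows that $u$ is $L$-stationary.
The next lemma is the finite-dimensional stationarity argument, carried out at a single point.

\begin{lemma}\label{lem:limit}
Let $x\in\Omega_0$ and $t,z\in\R$. If $u_k(x)\to t$ and $-\nabla f(u_k)(x)\to z$ along a common subsequence, then $t\in\G(z)$.
\end{lemma}
\begin{proof}
By \eqref{eq:steps}, also $u_{k+1}(x)\to t$ along this subsequence. Since $g$ is lower semicontinuous, the limit inferior in \eqref{eq:min} yields \eqref{eq:G} with $u=t$.
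\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Suppose \eqref{S}, which is true in particular if Assumption \ref{ass:B} holds and $\frac1L>s_0$.
Let $u_{k_n}\rightharpoonup u^*$ in $L^2(\Omega)$ and $\nabla f(u_{k_n})\to\nabla f(u^*)$ almost everywhere. Set $z^*:=-\nabla f(u^*)$. Then
\begin{equation}\label{eq:main}
u^*(x)\in\G^0(z^*(x))\cup\conv\G^+(z^*(x))\cup\conv\G^-(z^*(x))
\end{equation}
for almost all $x\in\Omega$. In particular, \eqref{eq:NW} holds.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cluster}, for almost every $x\in\Omega_0$ we have $-\nabla f(u_{k_n})(x)\to z^*(x)$, and $(u_{k_n}(x))$ has cluster points $a\le u^*(x)\le b$. Fix such an $x$.
By Lemma \ref{lem:limit}, all cluster points of $(u_{k_n}(x))$ belong to $\G(z^*(x))$.

Due to \eqref{eq:prox} and \eqref{S}, each $u_k(x)$ with $k\ge1$ lies in one of the closed intervals $(-\infty,-\sigma]$, $\{0\}$, $[\sigma,\infty)$.
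Moving from one of them to another takes a step of length at least $\sigma$. By \eqref{eq:steps}, the sequence $(u_k(x))$ therefore eventually stays in one interval, which then contains all its cluster points.
Hence $a$ and $b$ belong to the same one of the sets $\G^-(z^*(x))$, $\G^0(z^*(x))$, $\G^+(z^*(x))$, and $u^*(x)\in[a,b]$ lies in the convex hull of that set.
As $\G^0(z^*(x))\subset\{0\}$ is convex, this is \eqref{eq:main}.
\end{proof}

This completes the proof of \cite[Theorem 4.18]{NW}. Let us compare the two statements.

\begin{remark}
The inequality $L>L_f$ is not repeated in \cite[Theorem 4.18]{NW}, but it is used in the proof through \cite[Theorem 4.4]{NW}, and it cannot be omitted.
For $f(u)=2\|u\|_{L^2(\Omega)}^2$, $g=|\cdot|_0$, $L=2$, and $u_0\equiv2$, the iterates are $u_k\equiv2(-1)^k$.
Since $\G^\pm(z)=\emptyset$ for all $z\ne0$, the limit point $u^*\equiv2$ with $z^*\equiv-8$ violates \eqref{eq:NW}.
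Weak lower semicontinuity of $f$, which is assumed in \cite{NW}, is not needed here.
\end{remark}

The set in \eqref{eq:main} can be much smaller than the one in \eqref{eq:NW}.

\begin{example}
Let $L=2$, $g(0)=0$, and $g(u)=1+\ln(1+(|u|-1)^2)$ for $u\ne0$. Then Assumption \ref{ass:B} holds with $s_0=0$.
If $u\in\G^+(z)$, then $z=g'(u)$. Moreover, \eqref{eq:G} is satisfied by $(u,z)=(1,0)$. Hence $\conv\G^+(0)=\{1\}$.
Now take $t_m\in\prox_{g/2}(m)$ for $m\in\N$. From $(t_m-m)^2\le g(m)$ we get $t_m\to\infty$.
For large $m$, it follows that $t_m\in\G^+(z_m)$ with $z_m:=2(m-t_m)=g'(t_m)\to0$. Thus $(\conv^\infty\G^+)(0)\supset[1,\infty)$.
\end{example}

\subsection{$L$-stationarity and convergence of iterates}\label{sec:further}

The results of this subsection are not needed for Theorem \ref{thm:main}. They show that the same approach gives \cite[Theorems 4.19, 4.20, 4.25]{NW}, in this order.
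The first one does not require \eqref{S}. It rests on the classical fact that the cluster points of a real sequence with vanishing increments form an interval.

\begin{corollary}\label{cor:whole}
Let $u^*$ be a weak sequential limit point of $(u_k)$, and let the whole sequence $(\nabla f(u_k))$ converge to $\nabla f(u^*)$ almost everywhere. Then $u^*(x)\in\G(-\nabla f(u^*)(x))$ for almost all $x\in\Omega$.
\end{corollary}
\begin{proof}
For almost all $x\in\Omega_0$, Lemma \ref{lem:cluster} provides cluster points $a\le u^*(x)\le b$ of $(u_k(x))$.
If both inequalities are strict, then $u_k(x)\le u^*(x)<u_{k+1}(x)$ for infinitely many $k$, and $u_k(x)\to u^*(x)$ along these indices by \eqref{eq:steps}.
So in every case $u^*(x)$ is itself a cluster point, and Lemma \ref{lem:limit} applies.
\end{proof}

\begin{corollary}\label{cor:pointwise}
Under the assumptions of Theorem \ref{thm:main}, the following is true for almost all $x\in\Omega$.
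Let $F\in\{\G^-,\G^0,\G^+\}$ be the branch that corresponds to the sign of $u^*(x)$, and suppose that $F(z^*(x))$ has at most one element.
Then $u^*(x)\in\G(z^*(x))$, and $u^*(x)$ is the only cluster point of $(u_{k_n}(x))$.
If in addition $F$ is bounded on a neighborhood of $z^*(x)$, then $u_{k_n}(x)\to u^*(x)$.
\end{corollary}
\begin{proof}
The interval in which $(u_k(x))$ eventually stays contains $a$ and $b$ from the proof of Theorem \ref{thm:main}, and hence $u^*(x)$.
So all cluster points of $(u_{k_n}(x))$ lie in $F(z^*(x))$, and they all equal $a=b=u^*(x)$.
By \eqref{eq:prox}, we have for large $k$
\[
u_{k+1}(x)\in F(z_k),\qquad z_k:=-\nabla f(u_k)(x)-L\big(u_{k+1}(x)-u_k(x)\big),
\]
and $z_{k_n}\to z^*(x)$. If $F$ is bounded near $z^*(x)$, then $(u_{k_n+1}(x))$ is bounded. By \eqref{eq:steps}, so is $(u_{k_n}(x))$, which therefore converges to its only cluster point.
\end{proof}

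\begin{corollary}\label{cor:strong}
In addition to the assumptions of Theorem \ref{thm:main}, suppose that $\G^+(z)$ and $\G^-(z)$ each have at most one element for every $z\in\R$.
Then $u^*$ is $L$-stationary, and $u_{k_n}\to u^*$ in $L^r(\Omega)$ for all $r\in[1,2)$.
The additional condition holds if $g$ is even and $D:=[\sigma,\infty)\cap\dom g$ is an interval on which $g$ is strictly convex.
\end{corollary}
\begin{proof}
Set $v_n:=u_{k_n}-u^*$. By Corollary \ref{cor:pointwise}, $u^*$ is $L$-stationary, and $0$ is the only cluster point of $(v_n(x))$ for almost all $x$.
For $\epsilon>0$, the continuous function $\psi(t):=\epsilon t^2-|t|^r$ vanishes at $0$ and tends to $+\infty$ for $|t|\to\infty$.
Hence $\psi$ is bounded from below, and $\liminf_n\psi(v_n)\ge0$ almost everywhere. Fatou's lemma gives
\[
\limsup_{n\to\infty}\int_\Omega|v_n|^r\dx\le\epsilon\sup_n\|v_n\|_{L^2(\Omega)}^2,
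\]
and we let $\epsilon\searrow0$.

For the last claim, let $u\in\G^+(z)$. Then $u\in D$ by \eqref{S}. Given $y\in D$, we test \eqref{eq:G} with $v=u+\tau(y-u)$, $\tau\in(0,1)$.
Using convexity, dividing by $\tau$, and letting $\tau\searrow0$, we find $g(u)-zu\le g(y)-zy$.
So $u$ minimizes a strictly convex function over $D$ and is unique. The claim for $\G^-$ follows by symmetry.
\end{proof}

In \cite[Theorem 4.25]{NW}, the cost $g(u)=\frac\alpha2u^2+\tilde g(u)$ is even, has domain $[-b,b]$, and is strictly convex on an interval $[u_I,b]$ with $u_I\le\sigma$.
Moreover, $\nabla f$ is completely continuous, so that the gradients converge almost everywhere along a further subsequence.
That theorem is thus contained in the case $r=1$ of Corollary \ref{cor:strong}. Its hypotheses that $\alpha>0$ and that $\tilde g$ is differentiable are not needed.

\end{document}
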